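\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Deep Gated Networks without Decoupling:\\
A sharp information threshold for the path kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deep gated network (DGN), every hidden unit multiplies its pre-activation by a gate in $[0,1]$. Lakshminarayanan and Singh showed that the neural tangent Gram matrix of a DGN equals, in expectation, a kernel that counts jointly active paths. They assumed that the gates are independent of the weights, and left the relaxation of this assumption open. In this paper, we remove it. For every joint law of gates and weights, at depth $d$ and with at least $m$ active gates per layer, the relative error of the path kernel is $O(\sqrt{d(1+\I)/m})$ on a logarithmic scale. Here $\I$ is a directed information, which measures what the gates know about weights that the signal has not yet crossed. It vanishes for gates computed from the network's own earlier layers by independent routers. We construct gates that attain the bound, so the path kernel tolerates $o(m/d)$ nats of such information and in general no more. For large $\I$ we find the optimal constant. For independent gates we obtain the exact order of the variance, which corrects the original bound.
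\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a dataset $(x_s,y_s)_{s=1}^n$ with non-zero inputs $x_s\in\R^{d_{in}}$, and a network with weights $\Theta$ and predictions $\hat y(x_s)$. Under gradient descent on the squared loss, the errors evolve to first order as $e_{t+1}=e_t-\alpha_tK_te_t$, where $K_t$ is the Gram matrix of the gradients $\nabla_\Theta\hat y(x_s)$. We study $K=K_0$ in the framework of Lakshminarayanan and Singh \cite{dgn}, and answer two questions.

$1.$ \emph{Which kinds of dependence} between gates and weights leave their description of $K$ intact?

$2.$ \emph{How much dependence} of any other kind does it take to destroy that description?

\medskip
\textbf{Deep Gated Networks (DGNs):} A DGN of depth $d\ge2$ and width $w$ has weights $\Theta=(\sigma W_1,\dots,\sigma W_d)$. Here $W_1\in\R^{w\times d_{in}}$, $W_d\in\R^{1\times w}$, and the other $W_l$ are $w\times w$. Example $s$ has a gate vector $G_s(l)\in[0,1]^w$ in each layer $l\in[d-1]$, and
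\[
\hat y(x_s)=\sigma^d\,W_d\,\mathrm{diag}(G_s(d-1))\,W_{d-1}\cdots\mathrm{diag}(G_s(1))\,W_1x_s .
\]
As in \cite[Section 2]{dgn}, the gates are frozen when differentiating, and $K(s,s')=\ip{\nabla_\Theta\hat y(x_s),\nabla_\Theta\hat y(x_{s'})}$. For gates that are locally constant in the weights, this is the entire neural tangent kernel. Otherwise it is the part called strength adaptation in \cite{dgn}.

\textbf{Path Kernel:} Put $\lambda(s,s')=\prod_{l=1}^{d-1}\ip{G_s(l),G_{s'}(l)}$. For $0/1$ gates, this counts the paths from a given input node that are active for both examples. The (scaled) path kernel and its relative error are
\[
H=d\sigma^{2(d-1)}\,(x^\top x\odot\lambda),\qquad
\Delta(s,s')=\frac{K(s,s')-H(s,s')}{\sqrt{H(s,s)H(s',s')}},
\]
where $x$ is the data matrix and $\odot$ is the entrywise product.

\textbf{The Decoupling assumption:} The main theorem of \cite{dgn} takes i.i.d.\ weights $\pm\sigma$, gates \emph{independent} of the weights, and $4d<w^2$. It states that, given the gates,
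\begin{equation}\label{eq:old}
\E K=H,\qquad \Var K(s,s')=O\big(d_{in}^2\sigma^{4(d-1)}\max\{d^2w^{2d-3},d^3w^{2d-4}\}\big).
\end{equation}
Independence excludes networks that compute their gates from their own hidden states. The later versions of the theorem \cite{npk,dual} also assume it. We allow any dependence and measure it by a number $\I$, the \emph{leak}. With at least $m$ active gates per layer, we obtain the following.

\textbf{Gain I (Gates may look back):} Dependence on earlier layers does not contribute to the leak. At zero leak, the mean identity holds exactly in a normalised form, and $\Delta=O(\sqrt{d/m})$ for $d\le m$ (Theorem~\ref{th:zero}).

\textbf{Gain II (Arbitrary gates):} At every depth and width, and for every joint law,
\[
\E\log^2(1+|\Delta|)\le C\,\frac{d\,(1+\I)}{m}\qquad\text{(Theorem~\ref{th:main}).}
\]

\textbf{Gain III (The threshold):} For $C\le d\le m/C$, this bound is attained up to a constant at every information budget from $0$ to $md$. For $m/d\ll\I\ll md$ and sparse gates, the worst-case value of $K(s,s)/H(s,s)$ is $\exp\big((2+o(1))\sqrt{d\I/m}\big)$ (Theorem~\ref{th:sharp}).

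\textbf{Organisation:} Section~\ref{sec:dip} states the upper bounds and applies them to several kinds of gates. Section~\ref{sec:sharp} states the lower bounds, and Section~\ref{sec:related} discusses earlier work. All proofs are in the appendix.

\section{Deep Information Propagation with Coupled Gates}\label{sec:dip}

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Mutual information $I(\cdot\,;\cdot)$ is in nats. The following assumption is in force throughout.

\begin{assumption}\label{as:w}
The entries of $W=(W_1,\dots,W_d)$ are i.i.d.\ and symmetric, with variance $1$ and with $2p$-th moment at most $(2p-1)!!$ for every $p\ge1$.
\end{assumption}

This covers the Bernoulli weights of \cite{dgn}, as well as Gaussian and uniform weights. The gates are arbitrary random variables on the same probability space.

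\textbf{Active width:} Fix a number $m\in[1,w]$. For a set of examples $S\subseteq[n]$, put
\[
\beta=\frac dm,\qquad \Ev_S=\big\{\,|G_s(l)|^2\ge m\ \text{ for all }s\in S,\ l\in[d-1]\,\big\}.
\]
For $0/1$ gates, $\Ev_S$ says that each example in $S$ has at least $m$ gates on in each layer.

\textbf{Measuring the coupling:} Let $\G_S(\le l)$ collect the gates of the examples in $S$ in layers up to $l$, so that $\G_S=\G_S(\le d)$ collects all their gates. Let $[W_l]$ be the matrix $W_l$ with each row known only up to sign.

\begin{definition}[Leak]
$\displaystyle \I_S=\sum_{l=1}^d I\big([W_l]\,;\,\G_S(\le l)\ \big|\ W_1,\dots,W_{l-1}\big).$
\end{definition}

This is Massey's directed information \cite{massey} from the gates to the weights, with the row signs discarded.

\begin{theorem}[Propagation at zero leak]\label{th:zero}
Let $S=\{s,s'\}$, where $s=s'$ is allowed, and suppose $\I_S=0$.

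(i) If $\lambda(s,s')$ is bounded below by a positive constant, then
$\E\big[K(s,s')/\lambda(s,s')\big]=d\sigma^{2(d-1)}\ip{x_s,x_{s'}}$.

(ii) For every integer $p\ge2$, \ $\|\one_{\Ev_S}\Delta(s,s')\|_p\le C\sqrt{p\beta}\;e^{(p-1)\beta}$.
\end{theorem}

For independent gates, conditioning on the gates in (i) recovers $\E K=H$; the case $\lambda(s,s')=0$ follows by continuity in the gates. Suppose also that the inputs have unit norm, that a fraction $\mu<1$ of the gates is on in each layer, and that $d\le\mu w$. Then \eqref{eq:old} would give $\E\Delta^2=O(d_{in}^2\,\mu^{-2(d-1)}/w)$, which is exponential in the depth. Part (ii) gives $O(d/(\mu w))$.

We now state the main result.

\begin{theorem}[Propagation without decoupling]\label{th:main}
For every depth, every width and every joint law of gates and weights satisfying Assumption~\ref{as:w}, the following hold.

(i) For every non-empty $S\subseteq[n]$,
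\[
\E\Big[\one_{\Ev_S}\max_{s,s'\in S}\log^2\big(1+|\Delta(s,s')|\big)\Big]\le C\,\frac dm\,\big(\I_S+\log(2|S|)\big).
\]

(ii) For $S=\{s\}$, with $\log_+=\max\{\log,0\}$,
\[
\E\Big[\one_{\Ev_S}\log_+\frac{K(s,s)}{H(s,s)}\Big]\le2\sqrt{\frac dm\,(\I_S+\log2)} .
\]
\end{theorem}

By Markov's inequality, for $0<t\le1$,
\begin{equation}\label{eq:prob}
\Pr\Big(\Ev_S\text{ holds and }\max_{s,s'\in S}|\Delta(s,s')|>t\Big)\le\frac{C\,d\,(\I_S+\log(2|S|))}{m\,t^2}.
\end{equation}
The next lemma bounds the leak in three settings.

\begin{lemma}\label{lm:leak}
(i) Suppose there is a random element $V$ such that, for each $l$, the gates of layer $l$ are a function of $(V,W_1,\dots,W_{l-1})$. Then $\I_S\le I(W;V)$. In particular, $\I_S\le I(W;\G_S)$ always.

(ii) For ReLU gates, $\I_{\{s\}}=0$.

(iii) Let the weights be Bernoulli and $\rho\in[0,1]$. Let the gates be those of a second ReLU network, whose weights are obtained from $W$ by flipping each sign independently with probability $(1-\rho)/2$. Then $\I_{\{s,s'\}}\le3\rho^4wd$.

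In (ii) and (iii), a gate whose pre-activation is exactly zero is set by an independent fair coin.
\end{lemma}

\textbf{Routed gates:} Let the gates of layer $l$ be any function of the output of layer $l-1$ and of router parameters $V$ that are independent of $W$. Examples are the sigmoid gated linear units of \cite{glu} and top-$k$ routing among linear experts. Given $V$, these gates are completely determined by the weights. Nevertheless $\I_{[n]}=0$, and Theorem~\ref{th:zero} applies.

\textbf{Selected gates:} Suppose we list $N$ gating patterns or routers in advance, and pick one after inspecting all the weights. Then $\I_{[n]}\le\log N$. For fixed $n$, the path kernel thus survives any search among $e^{o(m/d)}$ candidates.

\textbf{From GaLU to ReLU:} Lemma~\ref{lm:leak}(iii) interpolates between the GaLU networks of \cite{fiat,dgn}, at $\rho=0$, and ReLU networks, at $\rho=1$. The gates of one example are i.i.d.\ fair coins. So for $w\ge4$ and $m=w/4$, the event $\Ev_{\{s,s'\}}$ fails with probability at most $2de^{-w/8}$. Theorem~\ref{th:main} gives an error $O(\sqrt{d/w}+d\rho^2)$.

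The power $\rho^2$ cannot be improved. Take $d=2$, $x_s=e_1$ and $x_{s'}=e_2$. The law of large numbers gives
\[
\Delta(s,s')=\frac{\sum_iG_s(1)_i\,G_{s'}(1)_i\,W_1(i,1)W_1(i,2)}{2\,|G_s(1)|\,|G_{s'}(1)|}\ \longrightarrow\ \frac{\rho^2}{4}\qquad(w\to\infty).
\]
Hence the path kernel formula extends to ReLU networks on the diagonal, by Lemma~\ref{lm:leak}(ii), and in general fails off the diagonal.

\textbf{Why depth still whitens:} Suppose that, in each layer, the cosine between the gate vectors of distinct examples is at most $\omega<1$. By Gershgorin's theorem, all eigenvalues of the matrix $K(s,s')/\sqrt{H(s,s)H(s',s')}$ lie within $n\omega^{d-1}+n\max|\Delta|$ of $1$. With \eqref{eq:prob}, this extends the whitening effect identified in \cite{dgn} to coupled gates.

\section{How Much Coupling Is Too Much?}\label{sec:sharp}

In this section we fix one non-zero input and write $\Delta=K(s,s)/H(s,s)-1$. An \emph{$m$-gating} is a choice $\G$ of $0/1$ gates, possibly random and weight-dependent, with exactly $m$ gates on in each layer. The results hold for every weight law allowed by Assumption~\ref{as:w}.

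\begin{lemma}\label{lm:var}
For $d\ge3$, $m\ge2$ and any deterministic $m$-gating, $\Var\Delta\ge d/(36m)$.
\end{lemma}

With Theorem~\ref{th:zero}, the variance has order exactly $d/m$ for $3\le d\le m$.

\textbf{A correction:} Take $d_{in}=1$, $x_s=1$, $\sigma^2=1/w$, all gates on, and $5\le d\le w$. Then \eqref{eq:old} reads $\Var K(s,s)=O(d^2/w)$, while Lemma~\ref{lm:var} gives $\Var K(s,s)\ge d^3/(36w)$. So the variance bound in \eqref{eq:old} cannot hold with a constant independent of the depth. Theorem~\ref{th:zero}(ii) replaces it.

\begin{theorem}[Optimality]\label{th:sharp}
(i) There are $C,c>0$ with the following property. If $C\le d\le m/C$, $w\ge2m$ and $0\le J\le md$, then some $m$-gating has $\I_{\{s\}}\le I(W;\G)\le J$ and
\[
\Pr\Big(\log(1+|\Delta|)\ge c\sqrt{d(1+J)/m}\Big)\ge c .
\]

(ii) For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $C_\eta\le d\le m/C_\eta$, $w\ge C_\eta m$ and $C_\eta m/d\le J\le md/C_\eta$, then some $m$-gating has $\I_{\{s\}}\le I(W;\G)\le J$ and
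\[
\Pr\Big(\log\frac{K(s,s)}{H(s,s)}\ge(2-\eta)\sqrt{dJ/m}\Big)\ge1-\eta .
\]
\end{theorem}

\textbf{The threshold:} Take any sequence of parameters as in (i). Then $\Delta\to0$ in probability for all $m$-gatings of leak at most $J$ \emph{if and only if} $d(1+J)=o(m)$. The threshold is the same if the budget is placed on the full mutual information. Theorem~\ref{th:sharp} also shows that the logarithmic scale in Theorem~\ref{th:main} is necessary, and that its constant $2$ is optimal.

\section{Related Work}\label{sec:related}

Gates decoupled from the weights were studied for one hidden layer by Fiat et al.\ \cite{fiat}. The results closest to ours are \eqref{eq:old}, its infinite-width form \cite[Theorem 5.1]{npk}, and the extensions to convolutions and skip connections in \cite{dual}. These assume independence. In comparison, we treat only fully connected networks, but allow any joint law and obtain optimal finite-size rates. Recent work on gated models addresses Jacobian spectra for fixed gates \cite{haas} and the kernel conditioning of gated linear units \cite{lyu}.

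Hanin and Nica \cite{hn1,hn2} identified depth over width as the parameter that governs fluctuations, for products with independent masks and for the diagonal of the ReLU tangent kernel; see also \cite{sk}. The order $d/m$ for independent gates is therefore to be expected from their work. The observation behind Lemma~\ref{lm:leak}(ii), that sign symmetry decouples the ReLU gates of a single input, is also theirs. What is new here is the treatment of general weight-dependent gates and the sharp dependence on information.

Concentration of the ReLU tangent kernel around its own limit is studied in \cite{arora,bgw,terjek}. Yang \cite{yang} computes infinite-width limits for fixed architectures, including gated ones. These results concern specified nonlinearities. Our gating rule is arbitrary and may vary with the depth and width.

Bounding bias by information through the Donsker--Varadhan inequality is the method of Russo and Zou \cite{rz}; see also \cite{xr}. We apply it with a reference law under which the gates remain adaptive. Layer-by-layer moment bounds for matrix products appear in \cite{duhu}. The gates in our lower bound are a randomised form of local winner-take-all units \cite{lwta}. Kumar et al.\ \cite{kumar} use the information between a pruning mask and the \emph{data} for a different purpose, namely to explain barriers to pruning at initialisation.

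\section{Conclusion}

We removed the decoupling assumption from the Gram matrix theorem for DGNs, and found that

(i) gates may depend on earlier layers at no cost in the rate;

(ii) any other dependence gives an error of order at most $\sqrt{d(1+\I)/m}$ on a logarithmic scale;

(iii) this rate is attained, so the path kernel can fail at a leak of order $m/d$.

Optimality is in the worst case over gates: a particular gating with a large leak may still have a small error. Our results concern initialisation, and do not cover the gradient that flows through soft gates.

\appendix
\begin{center}\large Appendix\end{center}

\section{Notation and Tools}

\textbf{Normalised network:} Fix examples $s,s'$ whose gate vectors are non-zero. For $s$, put
\[
D_l=\frac{\mathrm{diag}(G_s(l))}{|G_s(l)|},\qquad z_0=\frac{x_s}{|x_s|},\qquad z_l=D_lW_lz_{l-1},
\]
\[
P_l=(D_{d-1}W_{d-1})\cdots(D_{l+1}W_{l+1})D_l,\qquad b_l=P_l^\top W_d^\top\quad(l<d),\qquad b_d=1 .
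\]
Primes denote the same objects for $s'$. Let $\omega_0=\ip{z_0,z_0'}$, let $\omega_l=\tr(D_lD_l')\in[0,1]$ for $l\ge1$, and let $\bar\omega=\omega_0\omega_1\cdots\omega_{d-1}$.

The gradient of $\hat y(x_s)$ with respect to $\sigma W_l$ is $\sigma^{d-1}|x_s|\prod_j|G_s(j)|\cdot b_lz_{l-1}^\top$. Therefore
\begin{equation}\label{eq:layers}
\Delta(s,s')=\frac1d\sum_{l=1}^d(X_l-\bar\omega),\qquad X_l=\ip{z_{l-1},z'_{l-1}}\ip{b_l,b_l'} .
\end{equation}

\textbf{Moments of a row:} Let $\xi$ be a row of some $W_l$ and $y$ a fixed vector. Expanding the power and comparing term by term with a Gaussian row gives
\begin{equation}\label{eq:row}
\E\ip{\xi,y}^{2p}\le(2p-1)!!\,|y|^{2p}.
\end{equation}

\textbf{Standard facts:} Besides textbook martingale and information inequalities, we use the following.

$\bullet$ \textbf{Fact 1} \cite[Proposition 2.7.1]{hdp}. If $\E\zeta=0$ and $\|\zeta\|_p\le Cp$ for all $p\ge1$, then $\E e^{\theta\zeta}\le e^{C'\theta^2}$ for $|\theta|\le c'$, where $C',c'$ depend only on $C$.

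$\bullet$ \textbf{Fact 2} (Hanson--Wright \cite{rv}, in moment form). For a row $\xi$, a fixed square matrix $B$ and $p\ge2$, we have $\|\ip{\xi,B\xi}-\tr B\|_p\le C(\sqrt p\,\|B\|_F+p\|B\|)$.

$\bullet$ \textbf{Fact 3} (Donsker--Varadhan \cite{gray}). For laws $\mathsf P,\mathsf Q$ and measurable $f\ge0$, we have $\E_{\mathsf P}f\le\KL(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^f$.

\section{Predictable Gates}\label{sec:pred}

Let $\F_l$ be the $\sigma$-field generated by $W_1,\dots,W_l$ and $\G_S(\le l+1)$. Call the gates \emph{predictable} if $W_l$ is independent of $\F_{l-1}$ for every $l\in[d]$.

Throughout this section, the gates are predictable, $s,s'\in S$, and $\Ev_S$ holds surely. So $D_l$ is $\F_{l-1}$-measurable, $\|D_l\|_F=1$ and $\|D_l\|^2\le1/m$. The backward vectors $b_l$ cannot be analysed by revealing the weights from the output downwards, because later gates depend on earlier weights. We reduce each backward quantity to a forward pass.

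\begin{lemma}\label{lm:mom}
Let $p\ge1$ be an integer and $\gamma_p=\prod_{j=0}^{p-1}(1+2j/m)\le e^{p(p-1)/m}$.

(i) If $y$ is $\F_{l-1}$-measurable, then $\E[\,|D_lW_ly|^{2p}\mid\F_{l-1}]\le\gamma_p|y|^{2p}$, with equality for $p=1$.

(ii) For $l<d$, each of $(2p-1)!!\,\|P_l\|^{2p}$, $\|P_l\|_F^{2p}$ and $|b_l|^{2p}$ has conditional expectation at most $\gamma_p^{d-l}$ given $\F_{l-1}$.

(iii) For $l\in[d]$, $\|X_l\|_p\le e^{(p-1)\beta}$.
\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian vector in $\R^w$, and let $\E_g$ integrate over $g$ only.

(i) Put $a_i=D_l(i,i)^2\le1/m$ and $T=|D_lg|^2=\sum_ia_ig_i^2$, noting that $\sum_ia_i=1$. Gaussian integration by parts gives
\[
\E_gT^{j+1}=\E_gT^j+2j\,\E_g\Big[T^{j-1}\sum_ia_i^2g_i^2\Big]\le(1+2j/m)\,\E_gT^j .
\]
So $\E_gT^p\le\gamma_p$. Now expand $|D_lW_ly|^{2p}$ and apply \eqref{eq:row} to the independent rows of $W_l$. The conditional expectation is at most $|y|^{2p}\E_gT^p$, with equality for $p=1$.

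(ii) Put $V=\E_g|P_lg|^{2p}$. Applying (i) in layers $d-1,\dots,l+1$ gives
\[
\E[V\mid\F_{l-1}]\le\gamma_p^{d-1-l}\,\E_g|D_lg|^{2p}\le\gamma_p^{d-l}.
\]
If $v$ is a top right singular vector of $P_l$, then $|P_lg|\ge\|P_l\|\,|\ip{v,g}|$. Hence $V\ge(2p-1)!!\,\|P_l\|^{2p}$. Jensen's inequality gives $V\ge\|P_l\|_F^{2p}$. Finally, by \eqref{eq:row},
\[
(2p-1)!!\;\E[\,|b_l|^{2p}\mid\F_{d-1}]=\E_g\,\E[(W_dP_lg)^{2p}\mid\F_{d-1},g]\le(2p-1)!!\,V .
\]

(iii) By (i) and (ii), $\E(|z_{l-1}||b_l|)^{2p}\le\gamma_p^{d-1}\le e^{p(p-1)\beta}$, and likewise for $s'$. Apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Forward pass]\label{lm:fwd}
Let $0\le k\le r\le d-1$, and let $y_k,y_k'$ be $\F_k$-measurable unit vectors. For $j>k$, put $y_j=D_jW_jy_{j-1}$ and $y_j'=D_j'W_jy'_{j-1}$. Let
\[
U=\ip{y_r,y_r'}-\ip{y_k,y_k'}\,\omega_{k+1}\cdots\omega_r .
\]
Then $\E[\,|U|^p\mid\F_k]^{1/p}\le C\sqrt{p\beta}$ for all integers $2\le p\le1/\beta$.
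\end{lemma}

\begin{proof}
We work conditionally on $\F_k$. Put $N=\lfloor1/\beta\rfloor\ge1/(2\beta)$. Let $\mathcal B$ be the event that $\max\{|y_j|,|y_j'|\}>e$ for some $j\le r$.

By Lemma~\ref{lm:mom}(i), $|y_j|^2$ and $|y_j'|^2$ are martingales. Doob's inequality for their $N$-th powers gives $\Pr(\mathcal B)\le2e^{N^2\beta-2N}\le2e^{-N}$. The same lemma gives $\|U\|_{2p}\le e^2+1$. Hence
\[
\|U\one_{\mathcal B}\|_p\le\|U\|_{2p}\Pr(\mathcal B)^{1/(2p)}\le Ce^{-1/(4p\beta)}\le C\sqrt{p\beta}.
\]

Let $\xi_i$ be the rows of $W_j$, and $a_i=D_j(i,i)D_j'(i,i)$. Then
\[
\zeta_j:=\ip{y_j,y_j'}-\omega_j\ip{y_{j-1},y'_{j-1}}
=\sum_ia_i\big(\ip{\xi_i,y_{j-1}}\ip{\xi_i,y'_{j-1}}-\ip{y_{j-1},y'_{j-1}}\big).
\]
Here $0\le a_i\le1/m$ and $\sum_ia_i^2\le1/m$. Given $\F_{j-1}$, the summands are independent and centred. Define the martingale
\[
M_t=\sum_{j=k+1}^t\zeta_j\,\one\{|y_{j-1}|\le e,\ |y'_{j-1}|\le e\}.
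\]
By \eqref{eq:row} and Fact 1, each increment has conditional moment generating function at most $e^{C\theta^2/m}$ for $|\theta|\le cm$. So $\E e^{\theta M_r}\le e^{C\theta^2\beta}$ in this range.

Take $\theta=c\sqrt{p/\beta}$, which is at most $c/\beta\le cm$. The inequality $|u|^p\le(p/\theta)^pe^{\theta|u|}$ gives $\|M_r\|_p\le C\sqrt{p\beta}$. Doob's inequality extends this bound to $\max_t|M_t|$.

Outside $\mathcal B$, we have $U=\sum_j\pi_j(M_j-M_{j-1})$ with $\pi_j=\omega_{j+1}\cdots\omega_r$. These coefficients depend on later gates, but they satisfy $0\le\pi_{k+1}\le\dots\le\pi_r=1$. Summation by parts therefore gives $|U|\le2\max_t|M_t|$ outside $\mathcal B$.
\end{proof}

\begin{lemma}\label{lm:layer}
For integers $2\le p\le1/\beta$ and all $l\in[d]$, $\|X_l-\bar\omega\|_p\le C\sqrt{p\beta}$.
\end{lemma}

\begin{proof}
For $l=d$ this is Lemma~\ref{lm:fwd}. Let $l<d$ and $B=P_lP_l'^\top$, so that $\ip{b_l,b_l'}=W_dBW_d^\top$. Let $y^{(i)},y'^{(i)}$ be the forward passes started from $y_l=y_l'=e_i$. Then
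\begin{equation}\label{eq:trace}
\tr B=\sum_iD_l(i,i)D_l'(i,i)\,\ip{y^{(i)}_{d-1},y'^{(i)}_{d-1}}.
\end{equation}
The coefficients are non-negative and $\F_l$-measurable, and sum to $\omega_l\le1$. Lemma~\ref{lm:fwd} and the conditional Minkowski inequality give $\|\tr B-\omega_l\cdots\omega_{d-1}\|_p\le C\sqrt{p\beta}$.

Apply Lemma~\ref{lm:mom}(ii) with the exponent $N=\lfloor1/\beta\rfloor\ge p$. Since $(2N-1)!!\ge(N/e)^N$,
\[
\big\|\,\|P_l\|^2\big\|_p\le\frac eN\,e^{N\beta}\le C\beta,\qquad \big\|\,\|P_l\|_F^2\big\|_p\le e,
\]
and likewise for $P_l'$. We have $\|B\|_F\le\|P_l\|\|P_l'\|_F$ and $\|B\|\le\|P_l\|\|P_l'\|$. Apply Fact 2 given $\F_{d-1}$, and then Cauchy--Schwarz, to get
\[
\|\ip{b_l,b_l'}-\tr B\|_p\le C(\sqrt{p\beta}+p\beta)\le C\sqrt{p\beta}.
\]
Finally,
\[
X_l-\bar\omega=\big(\ip{z_{l-1},z'_{l-1}}-\omega_0\cdots\omega_{l-1}\big)\ip{b_l,b_l'}
+\omega_0\cdots\omega_{l-1}\big(\ip{b_l,b_l'}-\omega_l\cdots\omega_{d-1}\big).
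\]
The second term has just been bounded. In the first, the bracket is $\F_{l-1}$-measurable and is bounded by Lemma~\ref{lm:fwd}, while $\E[\,|\ip{b_l,b_l'}|^p\mid\F_{l-1}]\le e^p$ by Lemma~\ref{lm:mom}(ii).
\end{proof}

\begin{lemma}\label{lm:subg}
Let $T$ be $\Delta(s,s')$ or one of the $X_l-\bar\omega$, and let $Y=\log(1+|T|)$. For every value of $\beta$, we have $\E\exp(Y^2/(C\beta))\le2$.
\end{lemma}

\begin{proof}
By expanding the exponential, it suffices to show $\|Y\|_p\le C\sqrt{p\beta}$ for all integers $p\ge2$. If $p\beta\le1$, this follows from $Y\le|T|$, Lemma~\ref{lm:layer} and \eqref{eq:layers}.

Let $p\beta>1$. For any integer $q\ge1$, Lemma~\ref{lm:mom}(iii) gives $\|e^Y\|_q\le3e^{(q-1)\beta}$. So for $t\ge0$,
\[
\Pr\big(Y>\log3+(q-1)\beta+t\big)\le e^{-qt},
\]
and hence $\|Y\|_p\le\log3+(q-1)\beta+p/q$. With $q=\lceil\sqrt{p/\beta}\,\rceil$, this is at most $4\sqrt{p\beta}$.
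\end{proof}

\section{Results in Section~\ref{sec:dip}}

\begin{lemma}[Change of measure]\label{lm:com}
There are laws $\mathsf P,\mathsf Q$ of the weights and the gates of $S$, both satisfying Assumption~\ref{as:w}, such that:

(i) under $\mathsf P$, the gates and $(K(s,s'))_{s,s'\in S}$ have their true joint law, jointly with the $X_l$ where these are defined;

(ii) under $\mathsf Q$, the gates are predictable;

(iii) $\KL(\mathsf P\|\mathsf Q)\le\I_S$.
\end{lemma}

\begin{proof}
Let $R_0$ be the identity. Let $R_1,\dots,R_d$ be diagonal matrices of independent fair signs, independent of everything else; $R_d$ is a scalar. Put $\tilde W_l=R_lW_lR_{l-1}$. By symmetry, $\tilde W$ has the law of $W$ and is independent of the signs.

Diagonal matrices commute. So replacing $W$ by $\tilde W$, with the same gates, replaces $z_l$ by $R_lz_l$ and $b_l$ by $R_dR_lb_l$, and similarly for the unnormalised vectors. It leaves $K$ and all $X_l$ unchanged. Let $\mathsf P$ be the law of $(\tilde W,\G_S)$. This gives (i).

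Order the variables as follows: the gates of layer $1$, then $\tilde W_1$, then the gates of layer $2$, and so on, ending with $\tilde W_d$. Under $\mathsf Q$, draw the gates of each layer from their $\mathsf P$-conditional law given the preceding variables, and draw each $\tilde W_l$ afresh from its marginal law. This gives (ii). The chain rule for relative entropy gives
\[
\KL(\mathsf P\|\mathsf Q)=\sum_{l=1}^dI\big(\tilde W_l\,;\,\G_S(\le l),\tilde W_{<l}\big).
\]
Put $Z_l=(\G_S(\le l),W_{<l})$. The $l$-th term is at most
\[
I(\tilde W_l;Z_l,R_{<l})=I(\tilde W_l;Z_l\mid R_{<l})=I(R_lW_l;Z_l)\le I([W_l];Z_l).
\]
The first equality holds because $\tilde W_l$ is independent of $R_{<l}$. The second holds because $R_{<l}$ is independent of $(R_l,W_l,Z_l)$. The last step is data processing: given $(W_l,Z_l)$, the law of $R_lW_l$ depends only on $[W_l]$. Since $W_l$ is independent of $W_{<l}$, the right-hand side is the $l$-th term of $\I_S$.
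\end{proof}

Under $\mathsf Q$, we may replace each gate vector of squared norm less than $m$ by the all-ones vector. This preserves predictability and changes nothing on $\Ev_S$. So the bounds of Appendix~\ref{sec:pred} on $X_l$, $X_l-\bar\omega$ and $Y$ hold under $\mathsf Q$ after these variables are multiplied by $\one_{\Ev_S}$.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:zero}}]
Here $\mathsf P=\mathsf Q$, so we may assume that the gates are predictable. Part (ii) follows from \eqref{eq:layers}, using Lemma~\ref{lm:layer} if $p\beta\le1$ and Lemma~\ref{lm:mom}(iii) otherwise.

In (i), the overlaps $\omega_1,\dots,\omega_{d-1}$ are bounded below, so the ratios that follow are integrable. For forward passes as in Lemma~\ref{lm:fwd}, $\omega_j$ is $\F_{j-1}$-measurable and $\E[\zeta_j\mid\F_{j-1}]=0$. Neither fact uses $\Ev_S$. Thus $\ip{y_j,y_j'}/(\omega_{k+1}\cdots\omega_j)$ is a martingale.

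For $l<d$, integrate out $W_d$ and use \eqref{eq:trace} to get $\E[\ip{b_l,b_l'}/(\omega_l\cdots\omega_{d-1})\mid\F_l]=1$. The martingale started from $z_0,z_0'$ then gives $\E[X_l/(\omega_1\cdots\omega_{d-1})]=\omega_0$ for all $l\in[d]$. The claim follows from
\[
\frac{K(s,s')}{\lambda(s,s')}=\sigma^{2(d-1)}|x_s||x_{s'}|\sum_{l=1}^d\frac{X_l}{\omega_1\cdots\omega_{d-1}}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
We may assume $\I_S<\infty$.

(i) Take $f=\one_{\Ev_S}\max_{s,s'\in S}\log^2(1+|\Delta(s,s')|)/(C\beta)$, with $C$ from Lemma~\ref{lm:subg}. Then $\E_{\mathsf Q}e^f\le2|S|^2$. Fact 3 and Lemma~\ref{lm:com} give $\E f\le\I_S+\log(2|S|^2)$, which proves (i). For $S=\{s\}$ we have $\bar\omega=1$, and the same argument applied to one layer gives
\begin{equation}\label{eq:onelayer}
\E\big[\one_{\Ev_S}\log^2(1+|X_l-1|)\big]\le C\beta(1+\I_S).
\end{equation}

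(ii) For an integer $q\ge1$, take $f=q\one_{\Ev_S}\log_+(\frac1d\sum_lX_l)$. By Lemma~\ref{lm:mom}(iii), $\E_{\mathsf Q}e^f\le1+e^{q(q-1)\beta}\le2e^{q(q-1)\beta}$. By Fact 3, the expectation in (ii) is at most
\[
(q-1)\beta+(\I_S+\log2)/q .
\]
Choose $q=\lceil\sqrt{(\I_S+\log2)/\beta}\,\rceil$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:leak}}]
(i) By data processing, the $l$-th term of $\I_S$ is at most $I(W_l;V\mid W_{<l})$. These terms sum to $I(W;V)$. For the last claim, take $V=\G_S$.

In (ii) and (iii), $W_l$ is independent of the earlier weights and gates taken together. In particular, the term $l=d$ vanishes.

(ii) Given the earlier weights and gates and $[W_l]$, the row signs of $W_l$ are independent and fair. So $G_s(l)$ is conditionally uniform on $\{0,1\}^w$, and the $l$-th term vanishes.

(iii) Let $\Omega$ collect the weights of both networks and the coins in layers before $l$. The $l$-th term is at most the conditional mutual information, given $\Omega$, between $[W_l]$ and the gates of layer $l$. Given $\Omega$, the $w$ units are independent. So it suffices to bound the contribution of one unit by $3\rho^4$.

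For $a\in\{0,1\}^2$, let $f_a\in[0,1]$ be the probability that the unit's two gates equal $a$, as a function of its row in the gating network. Put $p_a=\E f_a$. Given the unit's row $\xi$ of $W_l$ up to sign, the probability of $a$ has the Fourier--Walsh expansion
\[
\sum_{|B|\text{ even}}\rho^{|B|}\hat f_a(B)\prod_{j\in B}\xi_j .
\]
Its variance is at most $\rho^4\Var f_a\le\rho^4p_a(1-p_a)$. Relative entropy is at most the $\chi^2$-divergence, so the unit contributes at most $\rho^4\sum_a(1-p_a)=3\rho^4$.
\end{proof}

\section{Results in Section~\ref{sec:sharp}}

Here $s=s'$, so $X_l=|z_{l-1}|^2|b_l|^2\ge0$ and $1+\Delta=\frac1d\sum_lX_l$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:var}}]
By symmetry of $W_1$, assume that $x_s$ has non-negative entries. Then each $X_l$ is a polynomial in the weights with non-negative coefficients. A symmetric variable $\xi$ satisfies $\E\xi^{i+j}\ge\E\xi^i\,\E\xi^j\ge0$ for all $i,j\ge0$. Hence any two monomials in the weights, and so any two $X_l$, have non-negative covariance.

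Put $L=\lceil d/2\rceil$ and $T=\frac1d\sum_{l>L}X_l$. Then
\[
\Var\Delta\ge\Var T\ge\Var\E[T\mid W_1,\dots,W_L]=(1-L/d)^2\Var|z_L|^2\ge\tfrac19\Var|z_L|^2 .
\]
For $l\ge2$, the $l$-th increment of the martingale $|z_l|^2$ has conditional variance at least $\frac2m\sum_{i\ne j}z_{l-1}(i)^2z_{l-1}(j)^2$. This has expectation $\frac2m(1-\frac1m)\E|z_{l-2}|^4\ge\frac1m$. So $\Var|z_L|^2\ge(L-1)/m\ge d/(4m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sharp}}]
Throughout, $\beta\le1$.

\textbf{Step 1 (The gates).} Fix an integer $k\ge2$ with $km\le w$, numbers $A\ge1$ and $0\le\eps\le1/A$, and an integer $2\le L\le d-2$. Put $h(u)=\min\{u^2,A\}$. In layer $1$ and in the layers after $L$, turn on the first $m$ gates.

Define the gates of layers $l=2,\dots,L$ successively. Let $v_{l-1}=z_{l-1}/|z_{l-1}|$, or $v_{l-1}=e_1$ if $z_{l-1}=0$. Let $u_i=(W_lv_{l-1})_i$. Split the first $km$ units into $m$ groups of size $k$. Independently in each group, turn on exactly one gate, choosing unit $i$ with probability
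\[
\frac{1+t_i}k,\qquad t_i=\eps\,(h(u_i)-\bar h),
\]
where $\bar h$ is the average of the $h(u_i)$ over the group. Note that $|t_i|\le\eps A\le1$, and that the $t_i$ of a group sum to zero.

Given the earlier layers, the $u_i$ are i.i.d.\ copies of a variable $u$ with $\E u^2=1$. By \eqref{eq:row}, and since $h$ is a $1$-Lipschitz function of $u^2$, we have $\Var h(u)\le\Var u^2\le2$.

\textbf{Step 2 (Information).} $I(W;\G)$ is at most the expected relative entropy of the law of $\G$ given $W$ with respect to any fixed law. Take the law under which all choices are uniform and independent. By the chain rule, each group contributes $\E\frac1k\sum_i(1+t_i)\log(1+t_i)$. The Taylor series gives $(1+t)\log(1+t)\le t+\frac12t^2(1+|t|)$ for $|t|\le1$. Also $\E t_i^2\le2\eps^2$. Hence
\begin{equation}\label{eq:info}
I(W;\G)\le(1+\eps A)\,\eps^2mL .
\end{equation}

\textbf{Step 3 (Growth of the signal).} For $2\le l\le L$, let $U_{l,1},\dots,U_{l,m}$ be the values $u_i$ of the active units. For $l=1$, use the first $m$ entries of $W_1z_0$. Put $r_l=\frac1m\sum_jU_{l,j}^2$, so that $|z_L|^2=r_1\cdots r_L$.

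Given the earlier layers, the $U_{l,j}$ are i.i.d., and their law is at most twice that of $u$. By \eqref{eq:row}, their moments of order up to $12$ are bounded by an absolute constant. The conditional mean of $r_l$ is $1+\eps\alpha_l$, where $\alpha_1=0$ and, for $l\ge2$,
\[
\alpha_l=\E\big[(h(u_1)-\bar h)u_1^2\big]=(1-1/k)\Cov(h(u),u^2)\in[0,2].
\]
These moments are conditional on the earlier layers. So $\zeta_l=r_l-1-\eps\alpha_l$ are martingale differences, with $\E\zeta_l^2\le C/m$ and $\E\zeta_l^4\le C/m^2$.

By Markov's inequality for $\zeta_l^4$ and $U_{l,j}^{12}$, with probability at least $1-CL/m^2$ we have
\[
r_l\ge\tfrac12\quad\text{and}\quad\max_jU_{l,j}^2\le\sqrt m\qquad\text{for all }l\le L .
\]
On this event, $\max_iv_l(i)^2\le2/\sqrt m$ for $1\le l\le L$.

Let $\alpha_*$ be the infimum of $(1-1/k)\Cov(h(u),u^2)$ for $u=\ip{\xi,v}$, over all such unit vectors $v$ in any dimension and all laws in Assumption~\ref{as:w}. Lyapunov's central limit theorem, together with the uniform moment bound \eqref{eq:row}, gives
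\begin{equation}\label{eq:clt}
\liminf_{m\to\infty}\alpha_*\ge(1-1/k)\Cov(h(g),g^2)>0,\qquad g\sim N(0,1).
\end{equation}
Now use $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$. On the same event,
\[
\log|z_L|^2\ge(L-1)\eps(\alpha_*-8\eps)-\Big|\sum_{l\le L}\zeta_l\Big|-2\sum_{l\le L}\zeta_l^2 .
\]

Next, $\frac1d\sum_{l>L}X_l=(1-L/d)|z_L|^2(1+\Delta^*)$, where $\Delta^*$ is the relative error of the network formed by layers $L+1,\dots,d$ with input $v_L$. That network has deterministic gates, and its weights are independent of $v_L$. Theorem~\ref{th:zero}(ii) gives $\E(\Delta^*)^2\le C\beta$. So with probability at least $1-C\beta$ we have $\Delta^*\ge-\frac12$, and then $1+\Delta^*\ge e^{-2|\Delta^*|}$.

Put $Z=|\sum_l\zeta_l|+2\sum_l\zeta_l^2+2|\Delta^*|$. Then $\E Z\le C\sqrt\beta$, and with probability at least $1-C\beta$,
\begin{equation}\label{eq:grow}
1+\Delta\ge\frac1d\sum_{l\le L}X_l+\Big(1-\frac Ld\Big)\exp\big((L-1)\eps(\alpha_*-8\eps)-Z\big).
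\end{equation}
These constants do not depend on $k,A,\eps$ or $L$. Below, $\tau=\sqrt{\beta J}$.

\textbf{Step 4 (Part (i)).} We bias only a small fraction $\delta$ of the layers. The gain in the later layers will have order $\sqrt\delta\,\tau$, while the loss in the biased layers has order at most $\delta\tau$.

Take $k=2$ and $A=1$. By \eqref{eq:clt}, $\alpha_*\ge\alpha_0$ for large $m$, where $\alpha_0\in(0,1]$ is absolute. Put $\eps_0=\alpha_0/16$. We will choose an absolute $\delta\in(0,\frac12]$, then an absolute $J_0\ge1$, and last the constants of the theorem. Put $L=\lfloor\delta d\rfloor$. For large $d$, we have $L-1\ge\delta d/2$.

Suppose first that $J_0\le J\le mL$, and put $\eps=\eps_0\sqrt{J/(mL)}\le\eps_0$. By \eqref{eq:info}, $I(W;\G)\le J$. Moreover
\[
(L-1)\eps(\alpha_*-8\eps)\ge2a,\qquad\text{where } a=\tfrac18\alpha_0\eps_0\sqrt\delta\,\tau .
\]
Markov's inequality gives $\Pr(Z>a)\le C/\sqrt{\delta J}$. This is at most $\frac18$ once $J_0$ is large in terms of $\delta$.

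Since $X_l\ge0$, we have $(1-X_l)_+\le2\log(1+|X_l-1|)$. So \eqref{eq:onelayer} gives $\E(1-X_l)_+\le C\tau$. With probability at least $\frac78$, therefore,
\[
\frac1d\sum_{l\le L}X_l\ge\frac Ld-8C\delta\tau=\frac Ld-C_1\sqrt\delta\,a,
\]
where $C_1$ does not depend on $\delta$. Fix $\delta$ with $C_1\sqrt\delta\le\frac14$. By \eqref{eq:grow}, with probability at least $\frac34-C\beta\ge\frac12$,
\[
\Delta\ge\tfrac12(e^a-1)-\tfrac a4\ge\tfrac14(e^a-1).
\]
Concavity of the logarithm gives $\log(1+\Delta)\ge a/4\ge c\sqrt{\beta(1+J)}$.

If $mL<J\le md$, apply the previous case with the budget $mL$. This is at least $\delta J/2$, and it is at least $J_0$ for large $m$.

If $J<J_0$, use deterministic gates. Lemma~\ref{lm:var} gives $\E\Delta^2\ge\beta/36$, and Theorem~\ref{th:zero}(ii) gives $\E\Delta^4\le C\beta^2$. The Paley--Zygmund inequality gives $\Pr(\Delta^2\ge\beta/72)\ge c$. This suffices, because $\beta\le1$ and $1+J\le1+J_0$.

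\textbf{Step 5 (Part (ii)).} Choose $\delta\in(0,\frac14)$ with
\[
(1-2\delta)(2-2\delta)(1+\delta)^{-1/2}\ge2-\eta/2 .
\]
As $A\to\infty$, $\Cov(h(g),g^2)\to2$. So by \eqref{eq:clt} we can fix $k$ and $A$ such that $\alpha_*\ge2-\delta$ for large $m$. Put $L=\lfloor(1-\delta)d\rfloor$ and $\eps=\sqrt{J/((1+\delta)md)}$.

For large $C_\eta$, we have $km\le w$, $\max\{A,8\}\,\eps\le\delta$ and $(1-2\delta)d+1\le L\le d-2$. Then \eqref{eq:info} gives $I(W;\G)\le J$. By \eqref{eq:grow} and Markov's inequality for $Z$, with probability at least $1-C\sqrt\beta$,
\[
\log(1+\Delta)\ge(2-\eta/2)\,\tau-1+\log\delta .
\]
Since $\tau^2\ge C_\eta$ and $\beta\le1/C_\eta$, the claim follows for large $C_\eta$.
\end{proof}

\end{document}
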